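\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\DeclareMathOperator{\rank}{rank}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\PTS}{\hat p_{\mathrm{TS}}}

\title{Sample Complexity of Tree Tensor Network Sketching via Minimum-Norm Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of the sample complexity theorem of Tang, Hur, Khoo and Ying for density estimation with tree tensor network states. The estimator is evaluated by passing minimum-norm vectors from the leaves to the root, and one induction on these vectors bounds the error. No perturbation theory for singular vectors or least-squares problems is needed, and no matrix concentration inequality. The resulting bound also removes a degree factor and a logarithmic dimension factor.
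\end{abstract}

\maketitle

\section{Introduction}

Low-rank tensor networks make it possible to store a distribution in many variables and to draw samples from it. A basic question is how much data one needs to learn such a network. We consider \emph{density estimation} on a finite product space: the data are $N$ independent samples
\[
y^{(1)},\ldots,y^{(N)}\sim p^\star,\qquad p^\star\colon[n_1]\times\cdots\times[n_d]\to\mathbb{R},
\]
and $p^\star$ is a tree tensor network state (TTNS) over a known tree.

The TTNS-Sketch algorithm of Tang, Hur, Khoo and Ying \cite{THKY} obtains each tensor core from a small linear system built from empirical moments. It extends the tensor train algorithm of \cite{HHLSK}. The main theorem of \cite{THKY}, Theorem 30 there, says that up to condition numbers $O(d^2\epsilon^{-2}\log d)$ samples give entrywise error $\epsilon$, relative to the product of the norms of the true cores. We give a simpler proof of this theorem, for the same estimator and the same error measure.

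\subsection{Comparison with the core-wise analysis}

The proof in \cite{THKY}, which is the only one we know, shows that every estimated core is close to a true core. Cores are determined only up to a change of basis on each edge. That proof therefore first aligns singular vectors by Wedin's theorem, and checks that the rotated equations still describe $p^\star$. It then applies three perturbation lemmas, for the Kronecker coefficient matrices, for the least-squares solutions, and for the contracted network. The matrix Bernstein inequality and a union bound finish the argument. The tensor train analyses in \cite{HHLSK,TCKY} also proceed core by core.

We never compare an estimated core with a true one. Fix the point at which the estimator is evaluated, and move each pseudoinverse from a node to its children. The vector that a node sends to its parent is then the shortest solution of a consistent linear system, and it does not depend on the choice of basis. The system controls the error of this message, and minimality controls its length. These two facts close an induction over the tree.

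\subsection{Connection with spectral learning and Nystr\"om methods}

Several ingredients have precedents. For hidden Markov models, Hsu, Kakade and Zhang \cite{HKZ} use a non-orthogonal change of basis, propagate errors by induction along the chain, and obtain dimension-free moment bounds from McDiarmid's inequality. Related analyses treat latent trees \cite{PSX} and finitely correlated states \cite{FGLRW}. Grouping a sketch with a neighboring pseudoinverse is the device behind the oblique projectors in tensor Nystr\"om approximation \cite{KVV,BV}. Those works concern other estimators. Our proof of noiseless recovery is a condensed form of the argument in \cite{HHLSK,THKY}, included so that no result of those papers has to be assumed.

\subsection{Main contribution}

\begin{enumerate}
\item We bound the error of TTNS-Sketch directly by the errors of the sketches, with a single induction (Lemma \ref{lem:prop}). Beyond textbook linear algebra, the only outside result in the paper is McDiarmid's inequality, applied once to a scalar.
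\item The resulting Theorem \ref{thm:main} implies the theorem of \cite{THKY} with its numerical constants (Corollary \ref{cor:original}). It removes the explicit squared degree of the tree, and it removes all dimensions from the logarithm.
\item One constant in \cite{THKY} is printed as a maximum, although the proof there requires the minimum. We use the minimum, and we show in Section \ref{sec:remarks} that the statement with the maximum is false.
\end{enumerate}

\subsection{Outline}

Section \ref{sec:notation} fixes notation. Section \ref{sec:alg} describes the estimator and its hypothesis. Section \ref{sec:bound} proves the sample complexity bound. Noiseless recovery is proved in the Appendix.

\section{Notation for TTNS}\label{sec:notation}

\subsection{Notation for matrices}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The $j$-th coordinate column vector is $\be_j$. The norm $\|\cdot\|$, the rank and the pseudoinverse $M^\dagger$ are multiplicative under the Kronecker product $\otimes$. Empty products equal $1$, so leaves need no separate treatment. If the rows of $M$ are indexed by pairs $(\beta,x_k)$, then $M(x_k)$ is the block of rows with the given $x_k$. Note that $\|M(x_k)\|\le\|M\|$.

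\subsection{Notation for trees and tensor cores}

Fix a tree on $[d]=\{1,\ldots,d\}$, $d\ge2$, with root $\rho$. Node $k$ has children $\cC(k)$, proper descendants $\cL(k)$, and, if $k\ne\rho$, a parent $\cP(k)$. Set $\cD(k)=\cL(k)\cup\{k\}$ and $\cR(k)=[d]\setminus\cD(k)$. The \emph{unfolding} $p^\star(x_{\cD(k)};x_{\cR(k)})$ is $p^\star$ viewed as a matrix with rows $x_{\cD(k)}$ and columns $x_{\cR(k)}$. The edge above $k$ carries a rank $r_k$, and $r_\rho=1$. When $k$ is fixed, $\prod_w$ and $\bigotimes_w$ run over $w\in\cC(k)$ in a fixed order.

\begin{defn}(Cores and contraction)
A core $G_k$ consists of matrices $G_k(x_k)$ of size $(\prod_w r_w)\times r_k$, one for each $x_k\in[n_k]$. Given cores and a point $x$, define row vectors from the leaves upward by
\begin{equation}\label{eq:contract}
f_k=\Big(\bigotimes_w f_w\Big)G_k(x_k).
\end{equation}
The cores \emph{represent} the function $x\mapsto f_\rho$.
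\end{defn}

\section{TTNS-Sketch with recursive sketch functions}\label{sec:alg}

\subsection{Definition of the estimator}

\begin{defn}(Recursive sketches)
For each $k\ne\rho$, fix a matrix $s_k$ and a row-vector valued function $T_k(x_{\cR(k)})$ of length $m_k$. Set $T_\rho=1$ and $m_\rho=1$. The left sketches are the column vectors
\[
S_k(x_{\cL(k)})=\bigotimes_w S_{w\to k}(x_{\cD(w)}),\qquad
S_{w\to k}(x_{\cD(w)})=s_w\big(S_w(x_{\cL(w)})\otimes\be_{x_w}\big).
\]
Here $S_k$ has length $l_k$, and $s_k$ has $l_kn_k$ columns. Define the $l_kn_k\times m_k$ matrices
\[
z_k(x)=\big(S_k(x_{\cL(k)})\otimes\be_{x_k}\big)T_k(x_{\cR(k)}),\qquad
Z_k=\sum_x p^\star(x)z_k(x),\qquad
\hat Z_k=\frac1N\sum_{i=1}^N z_k(y^{(i)}).
\]
\end{defn}

\begin{defn}(TTNS-Sketch)\label{def:alg}
For $k\ne\rho$, let the columns of $B_k$ be $r_k$ leading left singular vectors of $Z_k$, and set $W_k=s_kB_k$. Set $B_\rho=Z_\rho$. For every $k$, let
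\[
A_k=\bigotimes_w W_w,\qquad G_k(x_k)=A_k^\dagger B_k(x_k).
\]
The same formulas applied to the $\hat Z_k$ define $\hat B_k,\hat W_k,\hat A_k,\hat G_k$. The estimator $\PTS$ is the function represented by the cores $\hat G_k$.
\end{defn}

This is the form of the algorithm analyzed in \cite[Section 7]{THKY}, where the noiseless objects are written $Z_k^\star,B_k^\star,A_k^\star,G_k^\star$. That paper also takes the $T_k$ to be recursive, which we do not need.

\subsection{Condition for exact recovery}

\begin{cond}(Rank condition)\label{cond:rank}
For every $k\ne\rho$,
\[
\rank p^\star(x_{\cD(k)};x_{\cR(k)})=\rank(s_kZ_k)=r_k.
\]
\end{cond}

The hypotheses of \cite{THKY} imply this condition. Indeed, in matrix form $s_kZ_k=S_{k\to\cP(k)}\,p^\star(x_{\cD(k)};x_{\cR(k)})\,T_k$. Conditions 1 and 3(i) there say that the unfolding has rank $r_k$ and keeps its column space when multiplied by $T_k$. Condition 3(iii) there says that $S_{k\to\cP(k)}$ is injective on that space.

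Assume Condition \ref{cond:rank} from now on. For $k\ne\rho$, the matrix $Z_k$ factors through the unfolding, so its rank is exactly $r_k$. Write its thin singular value decomposition as $Z_k=B_k\Sigma_kV_k^\top$. Let $\sigma_k$ be its $r_k$-th singular value and $Q_k=V_k\Sigma_k^{-1}$. With $\sigma_\rho=Q_\rho=1$, one has for every $k$
\begin{equation}\label{eq:Q}
B_k=Z_kQ_k,\qquad \|Q_k\|=1/\sigma_k.
\end{equation}
Since $s_kZ_k=W_k\Sigma_kV_k^\top$, every $W_k$ has full column rank, and hence so does every $A_k$.

\begin{lemma}(Exact recovery)\label{lem:exact}
The cores $G_k$ represent $p^\star$, and $B_k(x_k)=A_kG_k(x_k)$ for all $k$ and $x_k$.
\end{lemma}

The short proof is in the Appendix.

\section{Sample complexity bound}\label{sec:bound}

Section \ref{sec:derive} states the deterministic error bound and deduces the sample complexity from it. Section \ref{sec:remarks} contains two remarks that the proofs do not use. Section \ref{sec:proof} proves the deterministic bound.

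\subsection{Derivation of the sample complexity}\label{sec:derive}

The constants of the problem are
\begin{equation}\label{eq:kappa}
g_k=\max_{x_k}\|G_k(x_k)\|,\qquad a_k=\|W_k^\dagger\|\quad(k\ne\rho),\qquad
\kappa_k=\max\Big\{\frac{1}{g_k}\prod_w a_w,\ a_k\|s_k\|\Big\},
\end{equation}
where the second entry of the maximum is omitted at the root. The number $g_k$ is the core norm used in \cite{THKY}, and it is positive by Lemma \ref{lem:exact}. Let $L_k$ be an upper bound for $\|z_k(x)\|$ on the support of $p^\star$.

\begin{lemma}(Error propagation)\label{lem:prop}
Suppose that $\theta_k:=2\kappa_k\|\hat Z_k-Z_k\|/\sigma_k<1$ for every $k$. Then every $\hat A_k$ has full column rank, and
\[
\frac{\|\PTS-p^\star\|_\infty}{g_1\cdots g_d}\le\prod_{k=1}^d\frac{1+\theta_k}{1-\theta_k}-1.
\]
\end{lemma}

We combine this with McDiarmid's inequality \cite{McD}: if a real function $F$ of $N$ independent variables changes by at most $c$ whenever one variable is changed, then $F\le\mathbb{E}F+c\sqrt{N\log(1/\eta)/2}$ with probability at least $1-\eta$.

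\begin{theorem}(Sample complexity)\label{thm:main}
Assume Condition \ref{cond:rank}, let $\epsilon,\eta\in(0,1)$, and set $K=\sum_{k=1}^d\kappa_kL_k/\sigma_k$. If
\[
N\ge\frac{192K^2}{\epsilon^2}\log\frac{e}{\eta},
\]
then with probability at least $1-\eta$,
\begin{equation}\label{eq:goal}
\|\PTS-p^\star\|_\infty\le\epsilon\,g_1\cdots g_d.
\end{equation}
\end{theorem}

\begin{proof}(of Theorem \ref{thm:main})
Let $F=\sum_k 2\kappa_k\|\hat Z_k-Z_k\|_F/\sigma_k$, so that $\sum_k\theta_k\le F$. Each $z_k(x)$ has rank at most one, so $\|z_k(x)\|_F=\|z_k(x)\|\le L_k$ on the support of $p^\star$. By independence, $\mathbb{E}\|\hat Z_k-Z_k\|_F^2\le L_k^2/N$, and hence $\mathbb{E}F\le2K/\sqrt N$. Changing one sample changes $F$ by at most $4K/N$. Thus, with probability at least $1-\eta$,
\[
F\le\frac{2K}{\sqrt N}\Big(1+\sqrt{2\log(1/\eta)}\Big)\le 2K\sqrt{\frac{3\log(e/\eta)}{N}}\le\frac\epsilon4,
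\]
where the middle step is the Cauchy--Schwarz inequality. On this event,
\[
\prod_k\frac{1-\theta_k}{1+\theta_k}\ge\prod_k(1-2\theta_k)\ge1-\frac\epsilon2\ge\frac1{1+\epsilon},
\]
and Lemma \ref{lem:prop} gives \eqref{eq:goal}.
\end{proof}

The original statement follows by comparing constants.

\begin{cor}(Theorem 30 of \cite{THKY})\label{cor:original}
Assume Condition \ref{cond:rank}. Let $L,l,m,n,c_{\cC}$ be the maxima over $k$ of $L_k,l_k,m_k,n_k,|\cC(k)|$, and set
\[
\xi=1\wedge\min_k\Big(2\|A_k^\dagger\|\Big(\prod_w\|s_w\|+\frac1{g_k}\Big)\Big)^{-1},\qquad
\zeta_k=\frac{\sigma_k\xi}{6c_{\cC}},\qquad \zeta=\min_k\zeta_k.
\]
For $\epsilon,\eta\in(0,1)$, the bound \eqref{eq:goal} holds with probability at least $1-\eta$ whenever
\begin{equation}\label{eq:oldN}
N\ge\frac{18L^2d^2+4L\epsilon\zeta d}{\zeta^2\epsilon^2}\log\frac{(ln+m)d}{\eta}.
\end{equation}
\end{cor}

\begin{proof}(of Corollary \ref{cor:original})
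One has $\|A_k^\dagger\|=\prod_w a_w$. Also $a_w\|s_w\|\ge\|W_w^\dagger\|\|W_w\|\ge1$, so each factor of $\prod_w(a_w\|s_w\|)$ is at most the whole product. Therefore $\kappa_k\le1/(2\xi)$ for every $k$. It follows that
\[
K\le\frac{Ld}{12c_{\cC}\zeta},\qquad 192K^2\le\frac{4}{3c_{\cC}^2}\cdot\frac{L^2d^2}{\zeta^2}.
\]
Since $(ln+m)d\ge4>e$, \eqref{eq:oldN} implies the hypothesis of Theorem \ref{thm:main}.
\end{proof}

\subsection{Remarks on Markov sketches and on the constant $\zeta$}\label{sec:remarks}

Suppose that $p^\star$ is a graphical model on the tree. The Markov sketches are $S_{w\to k}=\be_{x_w}$ and $T_k=\be_{x_{\cP(k)}}^\top$. They are recursive with $s_w=\mathbf{1}^\top\otimes I_{n_w}$, and one can take $L_k=1$. Here $s_kZ_k$ is the joint probability matrix of the variables $k$ and $\cP(k)$. It is a marginal of the unfolding, and by the Markov property the unfolding factors through it. The two ranks therefore agree, and Condition \ref{cond:rank} holds with $r_k$ equal to this rank. So the Markov case of \cite{THKY} is covered as well.

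In \cite{THKY}, $\zeta$ is printed as $\max_k\zeta_k$, while the proof there needs $\zeta\le\zeta_k$ for all $k$. The following example shows that the correction is necessary. Let $p^\star$ be uniform on $[2]\times[2]$, and take
\[
\rho=2,\qquad r_1=1,\qquad s_1=I_2,\qquad T_1(x_2)=(-1)^{x_2}+\tau,\qquad 0<\tau<1.
\]
Then $Z_1=(\tau/2,\tau/2)^\top$, all hypotheses of \cite{THKY} hold, $g_1g_2=1/4$, and one can take $L=2$. Neither $\xi$ nor $\max_k\zeta_k=\xi/6$ depends on $\tau$. Set $\epsilon=1/2$ and $\eta=1/4$. Fix an odd $N$ that satisfies \eqref{eq:oldN} with $\zeta=\xi/6$, and then choose $\tau=1/(5N)$.

The entries of $N\hat Z_1$ are within $1/5$ of the integers $b_j=\sum_{i:\,y_1^{(i)}=j}(-1)^{y_2^{(i)}}$, $j=1,2$. The sum $b_1+b_2$ is odd, and $(b_1,b_2)$ has the same law as $(b_1,-b_2)$. So $b_1b_2\le0$ with probability at least $1/2$. In that case the entries of $\hat Z_1\ne0$ have opposite signs, or one is at least four times the other in absolute value. Each column $\PTS(\cdot,x_2)$ is a multiple of $\hat Z_1$, so its entries cannot both lie in $[1/8,3/8]$. Thus \eqref{eq:goal} fails with probability at least $1/2>\eta$.

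\subsection{Proof of the error propagation bound}\label{sec:proof}

We use two standard facts. First, the truncated singular value decomposition is a best approximation of given rank in the spectral norm. Second, if $M$ has full column rank, then $hM=v$ is solvable for every row vector $v$, its shortest solution is $vM^\dagger$, and $1/\|M^\dagger\|$ is the smallest singular value of $M$.

\begin{proof}(of Lemma \ref{lem:prop})
\emph{A basis for the estimated subspace.}
Set $\tilde B_\rho=\hat Z_\rho$, and $\tilde B_k=\hat B_k\hat B_k^\top\hat Z_kQ_k$ for $k\ne\rho$. Let $\Delta_k=\tilde B_k-B_k$. For $k\ne\rho$, the truncation $\hat B_k\hat B_k^\top\hat Z_k$ is at least as close to $\hat Z_k$ as the rank-$r_k$ matrix $Z_k$ is, so it lies within $2\|\hat Z_k-Z_k\|$ of $Z_k$. By \eqref{eq:Q}, $\|\Delta_k\|\le\theta_k/\kappa_k$, and this also holds at the root. So \eqref{eq:kappa} gives
\begin{equation}\label{eq:small}
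\|\Delta_k\|\prod_w a_w\le\theta_kg_k\quad\text{for all }k,\qquad
a_k\|s_k\Delta_k\|\le\theta_k\quad\text{for }k\ne\rho.
\end{equation}
For $k\ne\rho$, the $r_k$-th singular value of $s_k\tilde B_k=W_k+s_k\Delta_k$ is therefore at least $(1-\theta_k)/a_k>0$. As $s_k\tilde B_k=\hat W_k(\hat B_k^\top\hat Z_kQ_k)$, the square matrix $\hat B_k^\top\hat Z_kQ_k$ is invertible and $\hat W_k$ has full column rank. Hence every $\hat A_k$ has full column rank.

\smallskip
\emph{The messages.}
Fix $x$. Let $f_k$ and $\hat f_k$ be the vectors \eqref{eq:contract} for the true and the estimated cores, and define
\[
h_k=\hat f_k\hat W_k^\dagger\quad(k\ne\rho),\qquad
v_k=\Big(\bigotimes_w h_w\Big)\tilde B_k(x_k).
\]
Since $\hat A_k^\dagger=\bigotimes_w\hat W_w^\dagger$, one has $\hat f_k=(\bigotimes_w h_w)\hat B_k(x_k)$. In particular, $v_\rho=\PTS(x)$. For $k\ne\rho$, the message $h_k$ is the shortest solution $h$ of
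\[
h\,s_k\hat B_k=\Big(\bigotimes_w h_w\Big)\hat B_k(x_k).
\]
Right multiplication by the invertible matrix $\hat B_k^\top\hat Z_kQ_k$ replaces $\hat B_k$ by $\tilde B_k$ on both sides, and leaves the set of solutions unchanged. Hence
\begin{equation}\label{eq:message}
h_kW_k=v_k-h_ks_k\Delta_k,\qquad \|h_k\|\le\frac{a_k\|v_k\|}{1-\theta_k}.
\end{equation}
Moreover, $\tilde B_k(x_k)=A_kG_k(x_k)+\Delta_k(x_k)$ by Lemma \ref{lem:exact}. So for every $k$,
\begin{equation}\label{eq:recursion}
v_k-f_k=\Big(\bigotimes_w h_wW_w-\bigotimes_w f_w\Big)G_k(x_k)+\Big(\bigotimes_w h_w\Big)\Delta_k(x_k).
\end{equation}

\smallskip
\emph{The induction.}
Set
\[
\gamma_k=\prod_{i\in\cD(k)}g_i,\qquad \Gamma_k=\prod_{i\in\cD(k)}g_i\,\frac{1+\theta_i}{1-\theta_i}.
\]
By \eqref{eq:contract}, $\|f_k\|\le\gamma_k$. We claim that for every $k$,
\begin{equation}\label{eq:claim}
\|v_k-f_k\|\le(1-\theta_k)\Gamma_k-\gamma_k.
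\end{equation}
Suppose that this holds for each child $w$ of $k$, which is vacuous at a leaf. Then $\|v_w\|\le(1-\theta_w)\Gamma_w$, and \eqref{eq:message} and \eqref{eq:small} give
\[
\|h_w\|\le a_w\Gamma_w,\qquad
\|h_wW_w-f_w\|\le\|v_w-f_w\|+\theta_w\Gamma_w\le\Gamma_w-\gamma_w.
\]
Write $h_wW_w=f_w+(h_wW_w-f_w)$ and expand the Kronecker product. This shows that the first bracket in \eqref{eq:recursion} has norm at most $\prod_w\Gamma_w-\prod_w\gamma_w$. Using \eqref{eq:small} for the last term of \eqref{eq:recursion}, we get
\[
\|v_k-f_k\|\le g_k\Big(\prod_w\Gamma_w-\prod_w\gamma_w\Big)+\theta_kg_k\prod_w\Gamma_w=(1-\theta_k)\Gamma_k-\gamma_k,
\]
which is \eqref{eq:claim}. At the root, $f_\rho=p^\star(x)$ by Lemma \ref{lem:exact}. Thus $|\PTS(x)-p^\star(x)|\le\Gamma_\rho-\gamma_\rho$ for every $x$, as required.
\end{proof}

\section{Conclusion}

The output of TTNS-Sketch depends on the estimated singular vectors only through their span. Minimum-norm messages express this invariance, so the error can be followed from the leaves to the root without aligning bases or estimating individual cores. To first order the resulting bound is a sum over the nodes, and one scalar concentration inequality controls that sum. This gives the theorem of \cite{THKY} with a smaller sample size.

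\appendix
\section{Proof of Lemma \ref{lem:exact}}

\begin{proof}(of Lemma \ref{lem:exact})
Define the row vector
\[
\Phi_k(x_{\cD(k)})=\sum_{x_{\cR(k)}}p^\star(x)\,T_k(x_{\cR(k)})\,Q_k,
\]
so that $\Phi_\rho=p^\star$. By \eqref{eq:Q} and the definition of the sketches,
\begin{equation}\label{eq:sketchPhi}
\sum_{x_{\cL(k)}}S_k\Phi_k=B_k(x_k),\qquad
\sum_{x_{\cD(w)}}S_{w\to k}\Phi_w=s_wB_w=W_w\quad\text{for }w\in\cC(k).
\end{equation}
For $w\ne\rho$, let $\cV_w$ be the column space of $p^\star(x_{\cD(w)};x_{\cR(w)})$. It is an $r_w$-dimensional space of functions of $x_{\cD(w)}$. The $r_w$ entries of $\Phi_w$ lie in $\cV_w$. They are linearly independent by \eqref{eq:sketchPhi}, since $W_w$ has full column rank. Hence they form a basis of $\cV_w$.

Fix $k$ and $x_k$, and regard an entry of $\Phi_k$ as a function of the disjoint groups of variables $x_{\cD(w)}$, $w\in\cC(k)$. As a function of one group $x_{\cD(w)}$ alone, it is a linear combination of columns of the unfolding at $w$. So it is fixed by the orthogonal projection onto $\cV_w$ acting in that group. It is then fixed by the product of these projections, and so lies in $\bigotimes_w\cV_w$. Consequently,
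\[
\Phi_k=\Big(\bigotimes_w\Phi_w\Big)H_k(x_k)
\]
for some matrix $H_k(x_k)$. Multiply on the left by $S_k$ and sum over $x_{\cL(k)}$. By \eqref{eq:sketchPhi}, this gives $B_k(x_k)=A_kH_k(x_k)$. Since $A_k$ has full column rank, $H_k=G_k$. Thus the $\Phi_k$ satisfy \eqref{eq:contract}, and the cores $G_k$ represent $\Phi_\rho=p^\star$.
\end{proof}

\end{document}
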